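\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\etaR}{\eta^{\R}}
\newcommand{\etaH}{\eta^{\rm Herm}}

\title{Eigenvalue backward errors of real symmetric and related\\ rational matrix polynomials under real structured perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an exact formula for the backward error of a complex approximate eigenvalue of a real symmetric rational matrix polynomial when the perturbation must also be real symmetric. It needs no simplicity assumption, and it has two real parameters for any number of coefficients. It is either a maximum involving the smallest singular value of a shifted matrix, or a mountain pass value involving the second smallest one. This error can exceed the Hermitian backward error, but by a factor of at most $\sqrt5/2$. We also give an exact one-parameter formula for real T-even and T-odd structures at points of the imaginary axis, and for the real T-palindromic structure at points of the unit circle. There the ratio of the real to the complex structured error is unbounded.
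\end{abstract}

\section{Introduction}

This paper concerns the rational eigenvalue problem $G(z)x=0$, where
\begin{equation}\label{rmp}
G(z)=\sum_{p=0}^d z^pA_p+\sum_{j=1}^k w_j(z)E_j=:\sum_{j=1}^N g_j(z)C_j,\qquad N=d+k+1,\quad g_1=1,
\end{equation}
is an $n\times n$ \emph{rational matrix polynomial} (RMP). We take $G$ to be \emph{real}: the matrices $C_j$ are real and the scalar rational functions $w_j$ have real coefficients. Given $\lambda\in\C$, we ask how far the $C_j$ must move to make $\lambda$ an eigenvalue, if they are to stay real and keep one of the structures in Table~\ref{tab}.

Real coefficients are usual in applications. For instance, vibrations of fluid-solid structures lead to $K-zM+\sum_j\frac{z}{z-\sigma_j}E_j$ with real symmetric matrices and real poles \cite{MV}. Such an RMP is both Hermitian and complex symmetric. A perturbation that keeps only one of these two properties need not be real.

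\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}\hline
Structure & Real coefficients & Scalar functions & Points treated\\ \hline
symmetric & $C_j^T=C_j$ & no condition & $\lambda\in\C$\\
T-even & $C_j^T=\varepsilon_jC_j$ & $g_j(-z)=\varepsilon_jg_j(z)$ & $\lambda\in i\R$\\
T-odd & $C_j^T=\varepsilon_jC_j$ & $g_j(-z)=-\varepsilon_jg_j(z)$ & $\lambda\in i\R$\\
T-palindromic & $A_p^T=A_{d-p}$, $E_j^T=E_j$ & $w_j(z)=z^dw_j(1/z)$ & $|\lambda|=1$\\ \hline
\end{tabular}
\caption{Real structures on $G(z)$. Here $\varepsilon_j=\pm1$, and poles are excluded.}\label{tab}
\end{table}

Structured eigenvalue backward errors of Hermitian and palindromic matrix polynomials were studied by Bora, Karow, Mehl and Sharma \cite{BKMS1,BKMS2}. Prajapati and Sharma extended their method to further polynomial structures \cite{PS1} and then to RMPs \cite{PS2}. The main theorems of \cite{PS2} allow complex perturbations. They bound the error from below by an eigenvalue optimization problem whose size and number of parameters grow with $N$, and they give equality when the optimal eigenvalue is simple. Eigenpair backward errors, for which the vector is prescribed as well, are treated in \cite{AA,GR}, and block perturbations of Rosenbrock systems in \cite{LPSB}.

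Less is known about real perturbations. Real T-palindromic polynomials at real points are treated in \cite{BKMS2}, and the thesis \cite{Sh} contains further results and estimates for real matrix polynomials. We know of no earlier exact formula for real symmetric RMPs at nonreal points.

Our results are as follows.
\begin{enumerate}
\item Theorem~\ref{thm:sym} gives the real symmetric backward error exactly, with no restriction on $n$, $d$, $k$ or on multiplicities. The formula uses only the two smallest singular values of the $n\times n$ matrix $G(\lambda)+\mu I$, $\mu\in\C$.
\item Under the simplicity hypothesis of \cite[Theorem~5.1]{PS2}, the value given there for a real symmetric RMP is attained by a real symmetric perturbation (Corollary~\ref{cor}). For $n\ge3$ that hypothesis fails on a nonempty open set of real symmetric coefficients, where the real error is strictly larger than the Hermitian one (Example~\ref{ex}).
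\item The ratio of the real symmetric to the Hermitian error is at most $\sqrt5/2\approx1.118$ (Theorem~\ref{thm:ratio}). This constant cannot be lowered below $\sec(\pi/8)\approx1.082$.
\item Theorem~\ref{thm:even} gives the real backward error exactly for the other three structures, at the points listed in Table~\ref{tab}. Theorem~\ref{thm:ratio2} gives its sharp comparison with the complex structured error.
\end{enumerate}

Several ideas come from earlier work. Our use of minimal norm mappings and multipliers follows \cite{AA,BKMS1}. One-parameter formulas involving a second singular value or eigenvalue go back to the real stability radius \cite{Qiu} and to Karow \cite{Kar}, and Section~\ref{sec:even} follows their pattern. The mountain pass principle \cite{AR} is known in matrix analysis through the distance to defective matrices \cite{AB,LP}. The sign change of an eigenvector around a conical intersection is due to Herzberg and Longuet-Higgins \cite{HL}, and it was studied for Takagi vectors in \cite{DPP}.

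Section~\ref{sec:pre} collects definitions and tools. Section~\ref{sec:sym} treats the symmetric structure and Section~\ref{sec:even} the other three. Section~\ref{sec:comp} compares real and complex errors.

\paragraph{Notations.} The symbol $\|\cdot\|$ is the Euclidean or spectral norm. We write $\ell_r(H)$ for the $r$th \emph{smallest} eigenvalue of a Hermitian matrix, $s_r(B)$ for the $r$th \emph{smallest} singular value of $B$, and $\adj B$ for the adjugate. Real and imaginary parts are taken entrywise. As a parameter space, $\C$ is identified with $\R^2$, and $F'(\mu)[\delta]$ is the derivative of $F$ at $\mu$ in the direction $\delta$.

\section{Preliminaries}\label{sec:pre}

We measure perturbations as in \cite{PS2}.

\begin{definition}
The \emph{cost} of a tuple $(\Delta_1,\dots,\Delta_N)$ is $\sum_j\|\Delta_j\|^2$. For a class $\mathbb S$ of tuples, the \emph{eigenvalue backward error} is
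\[
\eta^{\mathbb S}(G,\lambda)=\inf\Big\{\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}:\ (\Delta_j)\in\mathbb S,\ \det\Big(G(\lambda)-\sum_jg_j(\lambda)\Delta_j\Big)=0\Big\}.
\]
We write $\etaR$ for real tuples with the structure of $G$, $\etaH$ for Hermitian tuples, and $\eta$ for arbitrary complex tuples.
\end{definition}

All these errors vanish at an eigenvalue, so throughout we assume that
\begin{equation}\label{ass}
\lambda\text{ is not a pole of any }w_j\text{, and }G(\lambda)\text{ is nonsingular.}
\end{equation}
Put $c=(\sum_j|g_j(\lambda)|^2)^{1/2}$. Then $\eta(G,\lambda)=s_1(G(\lambda))/c$ by \cite[Theorem~2.8]{PS2}. For later comparison we restate the Hermitian theorem of that paper in terms of quadratic forms.

\begin{theorem}[{\cite[Theorem~5.1]{PS2}}]\label{thm:PS}
Let $G$ be Hermitian with $d\ge1$. Let $\lambda\notin\R$ satisfy \eqref{ass} and $w_j(\lambda)\ne0$ for all $j$. For $u=(v_1,\dots,v_N)\in(\C^n)^N$ put $x_u=G(\lambda)^{-1}\sum_jg_j(\lambda)v_j$, and define Hermitian matrices by $u^*Ju=\|x_u\|^2$ and $u^*H_ju=2\im(v_j^*x_u)$. Then the minimum
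\[
\widehat\lambda_{\max}=\min_{t\in\R^N}\lambda_{\max}\Big(J+\sum_jt_jH_j\Big)
\]
is attained, and $\etaH(G,\lambda)\ge\widehat\lambda_{\max}^{-1/2}$. Equality holds if $\widehat\lambda_{\max}$ is a simple eigenvalue at a minimizer.
\end{theorem}

We use Takagi's factorization \cite{HJ}: if $B=B^T\in\C^{n\times n}$, there is a unitary $U$ with
\begin{equation}\label{takagi}
BU=\overline U\Sigma,\qquad\Sigma=\diag(s_1(B),\dots,s_n(B)).
\end{equation}
The next lemma explains the special role that multiplicity two will play.

\begin{lemma}\label{lem:tri}
Let $B(\delta)$, $\delta\in\C$, be a real-linear family of real symmetric $m\times m$ matrices. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] Some $B(\delta)$ is positive definite.
\item[(b)] There is a unit $z\in\R^m$ with $z^TB(\delta)z=0$ for all $\delta$.
\item[(c)] $m=2$ and $\det B(\delta)<0$ for all $\delta\ne0$.
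\end{enumerate}
In case (c) there is a unit $z\in\C^2$ with $z^*B(\delta)z=0$ for all $\delta$. In case (b) with $m=2$, some $B(\delta)$ with $\delta\neq0$ is negative semidefinite.
\end{lemma}

\begin{proof}
Clearly (a) excludes (b) and (c). Suppose that (a) fails. The compact set
\[
\mathcal N=\{(z^*B(1)z,\,z^*B(i)z):z\in\C^m,\ \|z\|=1\}
\]
is convex by the Toeplitz--Hausdorff theorem, so it contains $0$ by separation. Splitting $z$ into real and imaginary parts shows that $\mathcal N$ is the convex hull of the subset $\mathcal N_\R$ obtained from real $z$. The set $\mathcal N_\R$ is a point for $m=1$, and it is convex for $m\ge3$ by Brickman's theorem \cite{Br}. In these cases (b) holds.

For $m=2$, $\mathcal N_\R$ is an affine image of a circle, so it is the boundary of $\mathcal N$ in $\R^2$, also when it degenerates. Thus (b) says that $0$ is a boundary point of $\mathcal N$, and (c) says that it is an interior point. A supporting line at $0$ gives the last assertion.
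\end{proof}

\begin{lemma}\label{lem:pert}
Let $F(\mu)$ be a Hermitian matrix depending polynomially on a real parameter vector $\mu$. Let $\theta$ be an eigenvalue of $F(\mu_1)$ of multiplicity $m$, let the columns of $X$ be an orthonormal basis of its eigenspace, and put $B(\delta)=X^*F'(\mu_1)[\delta]X$.
\begin{enumerate}
\item[(i)] The $m$ eigenvalues of $F(\mu_1+\delta)$ near $\theta$ are $\theta+\ell_r(B(\delta))+O(|\delta|^2)$, $r=1,\dots,m$.
\item[(ii)] If $B(\delta)$ is positive definite, then in a neighbourhood of $\mu_1$ each of them increases strictly along every segment of direction $\delta$.
\item[(iii)] Let $\rho_l\downarrow0$ and $\delta_l\to\delta$, and let $u_l$ be a unit eigenvector of $F(\mu_1+\rho_l\delta_l)$ for the lowest of them, $\theta_l$. Every limit point of $(u_l)$ has the form $Xz$ with $B(\delta)z=\ell_1(B(\delta))z$.
\end{enumerate}
\end{lemma}

\begin{proof}
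Part (i) is classical first order perturbation theory \cite[Chapter~II]{Kato}. The spectral projector of the group of $m$ eigenvalues is continuous. In (ii), $F'(\mu)[\delta]$ is therefore positive definite on its range for $\mu$ near $\mu_1$, and (i) gives positive right derivatives at all these $\mu$. For (iii), divide the identity $X^*\big(F(\mu_1+\rho_l\delta_l)-F(\mu_1)\big)u_l=(\theta_l-\theta)X^*u_l$ by $\rho_l$ and pass to the limit.
\end{proof}

\section{Real symmetric structure}\label{sec:sym}

In this section $G$ is real symmetric. We put $f_j=g_j(\lambda)$ and $A=G(\lambda)$, so that $A=A^T$.

Suppose first that all $f_j$ are real, and let $\theta$ be an eigenvalue of least modulus of the real symmetric matrix $A$. The tuple $\Delta_j=c^{-2}f_j\theta I$ shows that $\etaR=\etaH=\eta$. From now on we assume that
\begin{equation}\label{nonreal}
g_j(\lambda)\notin\R\quad\text{for some }j.
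\end{equation}
This is automatic if $d\ge1$ and $\lambda\notin\R$.

Since $f_1=1$, the real-linear map $L:\R^N\to\C$, $Lt=i\sum_jf_jt_j$, is onto. With $\tau=\sum_jf_j^2$ we have $|\tau|<c^2$ and $LL^T\omega=\frac12(c^2\omega-\tau\bar\omega)$. Hence
\begin{equation}\label{q}
q(\mu):=\min\{\|t\|^2:Lt=\mu\}=\frac{2\big(c^2|\mu|^2+\re(\bar\tau\mu^2)\big)}{c^4-|\tau|^2}.
\end{equation}
The quadratic form $q_0(\mu)=q(\mu)-|\mu|^2/c^2$ is positive definite, with eigenvalues
\begin{equation}\label{alpha}
\frac{\alpha^2}{c^2}\quad\text{and}\quad\frac{1}{\alpha^2c^2},\qquad\text{where }\alpha=\Big(\frac{c^2+|\tau|}{c^2-|\tau|}\Big)^{1/2}.
\end{equation}
Define $F(\mu)=c^{-2}(A+\mu I)^*(A+\mu I)-q(\mu)I$ and
\begin{equation}\label{Phi}
\Phi_r(\mu)=\ell_r(F(\mu))=\frac{s_r(G(\lambda)+\mu I)^2}{c^2}-q(\mu).
\end{equation}
We have the exact expansion
\begin{equation}\label{expand}
F(\mu+\delta)=F(\mu)+F'(\mu)[\delta]-q_0(\delta)I.
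\end{equation}
So every $\Phi_r$ tends to $-\infty$ at infinity, and $\Phi_1$ is strictly concave. Let $\mu_0$ be the unique maximizer of $\Phi_1$, and put $e_0=\Phi_1(\mu_0)$. Note that $e_0\ge\Phi_1(0)>0$.

\begin{lemma}\label{lem:weak}
Let $(\Delta_j)$ be a Hermitian tuple of cost $e$, and let $D=\sum_jf_j\Delta_j$. Then
\[
\|D+\mu I\|^2\le c^2\big(e+q(\mu)\big)\qquad\text{for all }\mu\in\C.
\]
If $A-D$ is singular, then $e\ge e_0$.
\end{lemma}

\begin{proof}
Let $t$ attain the minimum in \eqref{q}. Then $D+\mu I=\sum_jf_j(\Delta_j+it_jI)$ and $\|\Delta_j+it_jI\|^2=\|\Delta_j\|^2+t_j^2$. The Cauchy--Schwarz inequality gives the bound. If $A-D$ is singular, then $s_1(A+\mu_0I)\le\|D+\mu_0I\|$, so $e_0\le e$.
\end{proof}

We call $(\mu,x)$ a \emph{stationary pair} if $\|x\|=1$ and $x^*F'(\mu)[\delta]x=0$ for all $\delta$. Its \emph{value} is $x^*F(\mu)x$. We call it a \emph{Takagi pair} if in addition $(A+\mu I)x=\sigma\bar x$ for some $\sigma\ge0$. The next lemma shows that for a Takagi pair, making the perturbation real adds nothing to the cost.

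\begin{lemma}\label{lem:build}
Let $(\mu,x)$ be a stationary pair of value $e$. There is a Hermitian tuple of cost $e$ with $\sum_jf_j\Delta_jx=Ax$. For a Takagi pair the tuple can be chosen real symmetric.
\end{lemma}

\begin{proof}
Put $y=(A+\mu I)x$ and let $t$ attain the minimum in \eqref{q}. By \eqref{expand}, $\mu$ maximizes $x^*F(\cdot)x$. Therefore $t$ maximizes $c^{-2}\|Ax+(Lt)x\|^2-\|t\|^2$ over $\R^N$, and differentiation gives $t_j=c^{-2}\im(\bar f_jx^*y)$. Define
\begin{equation}\label{v}
v_j=c^{-2}\bar f_j\,y-it_jx.
\end{equation}
Then $\sum_jf_jv_j=y-\mu x=Ax$, and $x^*v_j$ is real. The latter gives $\|v_j\|^2+t_j^2=c^{-4}|f_j|^2\|y\|^2$, so $\sum_j\|v_j\|^2=e$. It also gives a Hermitian $\Delta_j$ with $\Delta_jx=v_j$ and $\|\Delta_j\|=\|v_j\|$, namely a real multiple of the identity or of a Householder reflector.

Now let $y=\sigma\bar x$. If $\bar x$ is a multiple of $x$, then so is $v_j$, and we take $\Delta_j=(x^*v_j)I$. Otherwise let $V=\operatorname{span}\{x,\bar x\}$ and define $\Delta_j$ by
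\[
\Delta_jx=v_j,\qquad\Delta_j\bar x=\bar v_j,\qquad\Delta_j=0\text{ on }V^\perp.
\]
This matrix commutes with conjugation, so it is real. It maps $V$ into $V$. It is Hermitian, because $x^*v_j$ is real and $x^*\bar v_j=\overline{x^Tv_j}$. By \eqref{v}, its diagonal entries in the basis $x,\bar x$ are $-it_j$ and $it_j$, so its trace is zero. Its two eigenvalues on $V$ thus have the same modulus, and $\|\Delta_j\|=\|\Delta_jx\|=\|v_j\|$.
\end{proof}

To find Takagi pairs, let $\sigma$ be a singular value of $A+\mu I$ of multiplicity $m$, and let $X$ consist of the corresponding columns in \eqref{takagi}. Then $W=X^*\overline X$ is a complex symmetric contraction, and
\begin{equation}\label{B}
B(\delta):=X^*F'(\mu)[\delta]X=c^{-2}\sigma\big(\bar\delta W+\delta W^*\big)-q'(\mu)[\delta]\,I
\end{equation}
is real symmetric. We call $\sigma$ \emph{regular}, \emph{critical} or \emph{conical} at $\mu$ in cases (a), (b) or (c) of Lemma~\ref{lem:tri}, respectively. If $\sigma$ is not regular, the vector $z$ of that lemma gives a stationary pair $(\mu,Xz)$ of value $\sigma^2/c^2-q(\mu)$. If $\sigma$ is critical, $z$ is real and this is a Takagi pair.

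By Lemma~\ref{lem:pert}(ii), $s_r$ is not regular at a local maximum or minimum of $\Phi_r$. In particular there is a stationary pair of value $e_0$. Lemmas~\ref{lem:weak} and~\ref{lem:build} then give the auxiliary identity
\begin{equation}\label{herm}
\etaH(G,\lambda)^2=e_0,
\end{equation}
and they show that no stationary pair has value below $e_0$. We can now state the main result.

\begin{theorem}\label{thm:sym}
Let $G$ be a real symmetric RMP, and let $\lambda$ satisfy \eqref{ass} and \eqref{nonreal}. Let $\Phi_r$ be given by \eqref{Phi}, let $\mu_0$ maximize $\Phi_1$, and let $m$ be the multiplicity of the smallest singular value of $G(\lambda)+\mu_0I$. Then
\begin{equation}\label{main}
\etaR(G,\lambda)^2=
\begin{cases}
\ \displaystyle\max_{\mu\in\C}\Phi_1(\mu)&\text{if }m\ne2,\\[3mm]
\ \displaystyle\inf_{\gamma}\ \max_{t\ge0}\Phi_2(\gamma(t))&\text{if }m=2,
\end{cases}
\end{equation}
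where $\gamma:[0,\infty)\to\C$ runs over the continuous paths from $\mu_0$ to infinity. In both cases this number is the least value of a Takagi pair, and Lemma~\ref{lem:build} gives an optimal perturbation. Moreover, $\etaR(G,\lambda)>\etaH(G,\lambda)$ if and only if $s_1$ is conical at $\mu_0$.
\end{theorem}

\begin{proof}
Let $\sigma>0$, $X$ and $B(\delta)$ belong to $s_1$ at $\mu_0$. For $m=2$, denote the infimum in \eqref{main} by $e_*$. Then $e_*\ge\Phi_2(\mu_0)=e_0$. The Courant--Fischer theorem, applied to the range of $X$, and \eqref{expand} give
\begin{equation}\label{ray}
\Phi_2(\mu_0+\rho\delta)\le e_0+\rho\,\ell_2(B(\delta))-\rho^2q_0(\delta)\qquad(\rho\ge0).
\end{equation}

Suppose that $s_1$ is critical at $\mu_0$, as it must be if $m\ne2$. There is then a Takagi pair of value $e_0$, so $(\etaR)^2=(\etaH)^2=e_0$. If $m=2$, Lemma~\ref{lem:tri} gives $\delta\ne0$ with $\ell_2(B(\delta))\le0$, and \eqref{ray} yields $e_*=e_0$. This proves the theorem in the critical case.

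For the rest of the proof $s_1$ is conical at $\mu_0$. Then $\ell_2(B(\delta))$ has a positive minimum on $|\delta|=1$. By Lemma~\ref{lem:pert}(i), $\Phi_2>e_0$ on a small circle about $\mu_0$, so $e_*>e_0$. For $e_0<e\le e_*$ let $\Omega_e$ be the component of the open set $\{\Phi_2<e\}$ that contains $\mu_0$. It is bounded. Otherwise it would contain the exterior of a large disc, and hence a path from $\mu_0$ to infinity with maximum below $e_*$.

It remains to find a Takagi pair of value $e_*$ (Step 1), and to exclude real symmetric perturbations of smaller cost (Steps 2--5).

\medskip
\emph{Step 1: there is a Takagi pair of value $e_*$.}
Suppose not. Put $\Omega=\Omega_{e_*}$ and $Z=\{\Phi_2\le e_*\}$. At a point $\mu\in\partial\Omega$ we have $\Phi_2(\mu)=e_*>\Phi_1(\mu)$, and $s_2$ is conical or regular.

If it is conical, then $s_1<s_2=s_3$, and $\mu$ is a strict local maximum of $\Phi_2$ by Lemma~\ref{lem:pert}(i). In this case let $P$ be a small open disc about $\mu$. If it is regular, Lemma~\ref{lem:pert}(ii) gives an open rectangle $P$ about $\mu$ in which $\Phi_2$ increases strictly in the direction of one side, from values below $e_*$ on one edge to values above $e_*$ on the opposite edge.

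In both cases $P\cap\{\Phi_2<e_*\}$ is connected and dense in $P\cap Z$. It meets $\Omega$, so it lies in $\Omega$, and $P\cap Z\subseteq\overline\Omega$. Thus $Z\setminus\overline\Omega$ is closed. As $\overline\Omega$ is compact, for small $\rho>0$ the compact set of points at distance $\rho$ from $\overline\Omega$ misses $Z$. The minimum of $\Phi_2$ on this set exceeds $e_*$, and every path from $\mu_0$ to infinity meets it. This contradicts the definition of $e_*$.

\medskip
Now suppose, for a contradiction, that a real symmetric tuple of cost $e<e_*$ makes $A-D$ singular, where $D=\sum_jf_j\Delta_j$. Then $D=D^T$ and $e\ge e_0$. Fix $e'\in(e,e_*)$, and from here on put $\Omega=\Omega_{e'}$. Define the open sets
\[
O=\{\mu:s_1(A+\mu I)<s_2(A+\mu I)\},\qquad O'=\{\mu:\Phi_2(\mu)>e\}.
\]
We have $\partial\Omega\subseteq O'$, and $O'\subseteq O$ because $\Phi_1\le e_0\le e$.

\medskip
\emph{Step 2: $\Omega\setminus\{\mu_0\}\subseteq O$.}
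At a point $\mu\ne\mu_0$ outside $O$ we have $\Phi_2(\mu)=\Phi_1(\mu)<e_0$. If $\Omega$ contained such a point, the minimum of $\Phi_2$ on $\overline\Omega$ would be below $e_0$, and so would be attained in $\Omega$. There $s_2$ would not be regular. This would give a stationary pair of value below $e_0$, which is impossible.

\medskip
\emph{Step 3: a double cover of $O$.}
For $\mu\in O$, factor $A_\mu=A+\mu I$ as in \eqref{takagi}, with $U=[u_1\ U_2]$ and $\Sigma=\diag(s_1,\Sigma_2)$. Put $\xi=u_1/\det U$. Since $A_\mu=\overline U\Sigma U^*$, we have
\[
\adj A_\mu=(\det U)^{-2}\,U(\adj\Sigma)U^T,\qquad\text{so}\qquad
\xi\xi^T=\frac{\Pi\,\adj A_\mu}{\det\Sigma_2},\quad\Pi=u_1u_1^*.
\]
Both the spectral projector $\Pi$ and the number $\det\Sigma_2>0$ are independent of the choice of $U$ and continuous on $O$. So the same is true of $\xi\xi^T$. The unit vector $\xi$ is therefore determined up to sign, and the pairs $(\mu,\pm\xi)$ form a two-sheeted covering of $O$.

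\medskip
\emph{Step 4: the covering has a section over $\Omega\setminus\{\mu_0\}$.}
Let $\mu\in O'$. Lemma~\ref{lem:weak} gives $\|D+\mu I\|<s_2(A_\mu)$. The trailing block of order $n-1$ of $U^T(A-D)U$ is $\Sigma_2(I-Y)$, where
\[
Y=\Sigma_2^{-1}U_2^T(D+\mu I)U_2,\qquad\|Y\|<1.
\]
Hence $A-D$ has rank $n-1$. As it is symmetric, $\adj(A-D)=yy^T$ for a vector $y\ne0$ independent of $\mu$. This is where we use that the perturbation is real. The $(1,1)$ entry of the identity $\adj(U^T(A-D)U)=(\det U)^2U^*yy^T\overline U$ reads
\[
(\xi^*y)^2=\det\Sigma_2\,\det(I-Y)=\chi(\mu)^2,\qquad
\chi(\mu):=\sqrt{\det\Sigma_2}\,\exp\Big(-\sum_{r\ge1}\frac{\operatorname{tr}Y^r}{2r}\Big)\neq0.
\]
Here $\operatorname{tr}Y^r$ is the trace of the $r$th power of $U_2\Sigma_2^{-1}U_2^T(D+\mu I)$. The factor $U_2\Sigma_2^{-1}U_2^T$ is the Moore--Penrose inverse of $A_\mu(I-\Pi)$, a continuous matrix of constant rank $n-1$. So $\chi$ is well defined and continuous on $O'$. Choosing the sign of $\xi$ by the rule $\xi^*y=\chi(\mu)$ gives a continuous section over $O'$.

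On the Riemann sphere $\widehat\C$ consider the open sets
\[
V_1=(\Omega\cup O')\setminus\{\mu_0\}\subseteq O,\qquad V_2=\widehat\C\setminus\overline\Omega.
\]
Their union is $\widehat\C\setminus\{\mu_0\}$, and their intersection lies in $O'$. Using the section over $O'$, glue the covering over $V_1$ to the trivial two-sheeted covering of $V_2$. The result covers the simply connected space $\widehat\C\setminus\{\mu_0\}$, so it is trivial. In particular, $\xi$ can be chosen continuously on $\Omega\setminus\{\mu_0\}$.

\medskip
\emph{Step 5: no such section exists near $\mu_0$.}
On a small disc about $\mu_0$ the matrix $A_\mu$ is nonsingular, and $(\det U)^2=|\det A_\mu|/\det A_\mu$ has a continuous square root. Multiplying $\xi$ by this root gives a continuous unit vector $u(\mu)$ on the punctured disc, with $A_\mu u(\mu)=s_1(A_\mu)\overline{u(\mu)}$.

Let $z(\phi)\in\R^2$, $\phi\in\R$, be a continuous unit eigenvector for the negative eigenvalue of $B(e^{i\phi})$. Since $B(-\delta)=-B(\delta)$, the vector $z(\phi+\pi)$ is orthogonal to $z(\phi)$. By continuity it is obtained from $z(\phi)$ by the same quarter turn for all $\phi$. Hence $z(2\pi)=-z(0)$. For every small $\rho>0$, the continuous function
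\[
h_\rho(\phi)=\re\big(z(\phi)^TX^*u(\mu_0+\rho e^{i\phi})\big)
\]
therefore has a zero $\phi_\rho\in[0,2\pi]$.

Take a sequence $\rho\to0$ along which $\phi_\rho\to\phi$ and $u(\mu_0+\rho e^{i\phi_\rho})\to u_0$. By Lemma~\ref{lem:pert}(iii), $u_0=\zeta Xz(\phi)$ with $|\zeta|=1$. The equations $A_{\mu_0}u_0=\sigma\bar u_0$ and $A_{\mu_0}X=\sigma\overline X$ force $\zeta=\pm1$. But $h_\rho(\phi_\rho)=0$ gives $\re\zeta=0$. This contradiction shows that $(\etaR)^2=e_*>e_0=(\etaH)^2$.
\end{proof}

\begin{remark}
Finding $\mu_0$ is a strictly concave maximization in two real variables. If $m=2$, the maximum of $\Phi_2$ on any path from $\mu_0$ to infinity is an upper bound for $(\etaR)^2$. Its minimum on any closed curve that winds around $\mu_0$ is a lower bound.
\end{remark}

The theorem strengthens the conclusion of Theorem~\ref{thm:PS} for real data.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:PS}, let $G$ be real symmetric and let $\widehat\lambda_{\max}$ be simple at a minimizer. Then $\etaR(G,\lambda)=\widehat\lambda_{\max}^{-1/2}$.
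\end{corollary}

\begin{proof}
By Theorem~\ref{thm:PS} and \eqref{herm}, $\widehat\lambda_{\max}=1/e_0$. It suffices to exclude the conical case. In that case let $z$ be as in Lemma~\ref{lem:tri}. As (b) fails, $z$ and $\bar z$ are linearly independent. As $B(\delta)$ is real, both $x=Xz$ and $x=X\bar z$ give stationary pairs of value $e_0$. For each of them, the vector $u=(v_j)$ from \eqref{v} satisfies $x_u=x$, $u^*Ju=1$, $u^*H_ju=0$ and $u^*u=e_0$. These two independent vectors have Rayleigh quotient $\widehat\lambda_{\max}$ at the minimizer, which contradicts simplicity.
\end{proof}

\section{Real T-even, T-odd and T-palindromic structures}\label{sec:even}

These three structures can be written as
\begin{equation}\label{struct}
\Delta_j^T=\varepsilon_j\Delta_{j'},\qquad j=1,\dots,N.
\end{equation}
In the T-even and T-odd cases $j'=j$. In the T-palindromic case all $\varepsilon_j$ equal $1$, and $j\mapsto j'$ swaps the positions of $A_p$ and $A_{d-p}$ and fixes the others.

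Let $\lambda$ be as in Table~\ref{tab}. Put $\kappa=1$ in the T-even case, $\kappa=i$ in the T-odd case, and $\kappa=e^{-id\vartheta/2}$ in the T-palindromic case with $\lambda=e^{i\vartheta}$. In this section $f_j=\kappa g_j(\lambda)$ and $A=\kappa G(\lambda)$. The conditions in Table~\ref{tab} give $\bar f_j=\varepsilon_jf_{j'}$, that is,
\begin{equation}\label{fsym}
\re f_j=\varepsilon_j\re f_{j'},\qquad\im f_j=-\varepsilon_j\im f_{j'}.
\end{equation}
So $\sum_jf_j\Delta_j$ is Hermitian for every real tuple satisfying \eqref{struct}, and in particular $A$ is Hermitian. Also $\sum_j\re f_j\im f_j=0$. With $a=\|\re f\|$ and $b=\|\im f\|$, this gives
\begin{equation}\label{ab}
a^2+b^2=c^2,\qquad\sum_jf_j\re f_j=a^2,\qquad\sum_jf_j\im f_j=ib^2.
\end{equation}

The real-linear map $x\mapsto Ax+bt\bar x$ of $\C^n$ has the real symmetric matrix
\[
R_A(t)=\begin{bmatrix}\re A+btI&-\im A\\ \im A&\re A-btI\end{bmatrix}.
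\]
Let $\nu$ be the number of negative eigenvalues of $A$. If $\nu<n$, put
\begin{equation}\label{eA}
e(A)=\sup_{t\ge0}\Big(\frac{\ell_{2\nu+2}(R_A(t))^2}{c^2}-t^2\Big).
\end{equation}
If $\nu=n$, put $e(A)=\infty$. Define $e(-A)$ in the same way, with $n-\nu$ in place of $\nu$.

\begin{theorem}\label{thm:even}
Let $G$ be a real T-even or T-odd RMP and $\lambda\in i\R$, or a real T-palindromic RMP and $|\lambda|=1$. Assume \eqref{ass}. Then the supremum in \eqref{eA} is attained, and
\[
\etaR(G,\lambda)^2=\min\{e(A),e(-A)\}.
\]
\end{theorem}

\begin{proof}
For $\nu<n$ write $\ell(t)=\ell_{2\nu+2}(R_A(t))$ and $\psi(t)=\ell(t)^2/c^2-t^2$. The matrix $R_A(0)$ has the eigenvalues of $A$, each twice, so $\ell(0)=\ell_{\nu+1}(A)>0$. Weyl's inequality gives $\ell(t)>-bt$. Therefore $\psi(t)\le0$ whenever $\ell(t)\le0$.

\medskip
\emph{Lower bound.} Let $(\Delta_j)$ be a real tuple of cost $e$ satisfying \eqref{struct}, and put $D=\sum_jf_j\Delta_j$. Let $p_j=-it\im f_j/b$, or $p_j=0$ if $b=0$. By \eqref{ab}, $\sum_jf_jp_j=bt$. As $\im D$ is skew-symmetric, $\sum_j\bar p_j\,x^T\Delta_jx=0$ for every $x$. For unit $x$ it follows that
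\[
\|Dx+bt\bar x\|^2\le c^2\sum_j\|\Delta_jx+p_j\bar x\|^2\le c^2(e+t^2).
\]
Thus $\|R_D(t)\|\le c\sqrt{e+t^2}$.

Suppose that $\ell_r(A-D)=0$ for some $r$. If $r>\nu$, then $\ell_{2\nu+2}(R_{A-D}(0))\le0$. Since $R_A(t)=R_{A-D}(0)+R_D(t)$, Weyl's inequality gives $\ell(t)\le c\sqrt{e+t^2}$ for all $t$. Hence $e\ge e(A)$. If $r\le\nu$, the same argument for $-A$ and $-D$ gives $e\ge e(-A)$.

\medskip
\emph{Attainment.} By the symmetry between $A$ and $-A$, it suffices to construct a perturbation of cost $e(A)$ when $\nu<n$. If $a>0$, then $b<c$ and $\psi(t)\to-\infty$. If $a=0$, then $\re A=0$ and $R_A(t)$ has eigenvalues $\pm(s_r(A)^2+c^2t^2)^{1/2}$, so $\psi$ is constant. In either case $\psi$ has a maximizer $t_0\ge0$, and $\theta=\ell(t_0)>0$. We claim that there is a unit $x\in\C^n$ with
\begin{equation}\label{stat}
Ax+bt_0\bar x=\theta x,\qquad\theta b\,x^Tx=c^2t_0.
\end{equation}

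The quadratic form of $R_A'(t)$ is $b\re(x^Tx)$. If $t_0>0$, consider the form $\theta b\re(x^Tx)-c^2t_0\|x\|^2$ on the real eigenspace of $R_A(t_0)$ for $\theta$. If it were definite, Lemma~\ref{lem:pert}(i) would give larger values of $\psi$ on one side of $t_0$. So it vanishes at some unit $x$, and in particular $b>0$. Moreover, $x^*Ax+bt_0\overline{x^Tx}=\theta$ shows that $x^Tx$ is real. This gives \eqref{stat}.

Let $t_0=0$. If $\theta$ is a multiple eigenvalue of $A$, its eigenspace contains a unit $x$ with $x^Tx=0$. If $\theta$ is simple with unit eigenvector $x$, then $\ell$ is the upper of the two eigenvalues of $R_A(t)$ issuing from $\theta$. Its right derivative at $0$ is $b|x^Tx|$, which must vanish because $\psi$ is maximal at $0$. This proves the claim.

The matrix $K=-i(xx^*-\bar xx^T)$ is real and skew-symmetric. It satisfies $iKx=x-(x^Tx)\bar x$ and $\|K\|^2=1-|x^Tx|^2$. Define
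\[
\Delta_j=\frac{\theta}{c^2}\big((\re f_j)I+(\im f_j)K\big).
\]
This tuple is real, and it satisfies \eqref{struct} by \eqref{fsym}. From \eqref{ab} and \eqref{stat},
\[
\sum_jf_j\Delta_jx=\frac{\theta}{c^2}\big(c^2x-b^2(x^Tx)\bar x\big)=\theta x-bt_0\bar x=Ax.
\]
Its cost is $\theta^2c^{-4}\big(c^2-b^2|x^Tx|^2\big)=\theta^2/c^2-t_0^2=e(A)$.
\end{proof}

\section{Real vs complex eigenvalue backward errors}\label{sec:comp}

We first bound the height of the mountain pass by following a straight ray.

\begin{theorem}\label{thm:ratio}
Let $G$ be a real symmetric RMP, let $\lambda$ satisfy \eqref{ass}, and put $\tau=\sum_jg_j(\lambda)^2$. Then
\[
\etaH(G,\lambda)\le\etaR(G,\lambda)\le\frac12\sqrt{5-\frac{|\tau|^2}{c^4}}\ \etaH(G,\lambda)\le\frac{\sqrt5}{2}\,\etaH(G,\lambda).
\]
\end{theorem}

\begin{proof}
Only the middle inequality needs proof, and only in the conical case of Theorem~\ref{thm:sym}. We keep the notation of its proof. Choose an orthonormal basis $z,z'$ of $\C^2$ with $z^*B(\delta)z=0$ for all $\delta$, and put
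\[
\omega=z^*Wz,\qquad\beta_1=z^*Wz',\qquad\beta_2=z'^*Wz.
\]
As $W$ is a contraction, $|\beta_1|^2$ and $|\beta_2|^2$ are at most $1-|\omega|^2$. By \eqref{B}, the off-diagonal entry of $B(\delta)$ in this basis is $M(\delta)=c^{-2}\sigma(\bar\delta\beta_1+\delta\bar\beta_2)$. Hence
\[
\ell_2(B(\delta))\,\ell_2(B(-\delta))=-\det B(\delta)=|M(\delta)|^2,
\]
and one of the two positive factors is at most $|M(\delta)|$. Maximizing \eqref{ray} over $\rho$ in that direction gives
\[
4(e_*-e_0)\,q_0(\delta)\le|M(\delta)|^2\qquad\text{for all }\delta.
\]

The real-linear map $M$ has singular values $c^{-2}\sigma\big||\beta_1|\pm|\beta_2|\big|$, whose sum is $2c^{-2}\sigma\max\{|\beta_1|,|\beta_2|\}$. Compare the eigenvalues of the two quadratic forms, take square roots and add. By \eqref{alpha} this yields
\[
\sqrt{e_*-e_0}\,(\alpha+\alpha^{-1})\le c^{-1}\sigma\sqrt{1-|\omega|^2}.
\]

For $x=Xz$ we have $\|(A+\mu_0I)x\|=\sigma$ and $x^*(A+\mu_0I)x=\sigma\omega$. So $\sigma^2(1-|\omega|^2)$ is the squared distance from $Ax$ to the line $\C x$. As $(\mu_0,x)$ is stationary,
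\[
c^{-2}\sigma^2(1-|\omega|^2)\le c^{-2}\|Ax\|^2=x^*F(0)x\le x^*F(\mu_0)x=e_0.
\]
Finally $(\alpha+\alpha^{-1})^2=4c^4/(c^4-|\tau|^2)$. Therefore $e_*-e_0\le\frac14(1-|\tau|^2/c^4)\,e_0$.
\end{proof}

\begin{example}\label{ex}
Fix $n\ge3$, the functions $g_j$, and a point $\lambda$ that is not a pole and satisfies \eqref{nonreal}. For $h>1$ put
\[
S=\begin{bmatrix}0&1&0\\0&0&1\\h&0&0\end{bmatrix},\qquad
P=\begin{bmatrix}0&0&1\\0&1&0\\1&0&0\end{bmatrix},\qquad
Q=\frac{I+iP}{\sqrt2},\qquad A=QSQ^*\oplus hI_{n-3}.
\]
The matrix $Q$ is unitary and symmetric. From $S^T=PSP$, $\overline QP=-iQ$ and $PQ=iQ^*$ we get $A=A^T$. The $f_j$ span $\C$ over $\R$, so $A=G(\lambda)$ for some real symmetric $G$.

The smallest singular value of $A$ is $1$, and it is double. At $\mu=0$ the matrix $B(\delta)$ is unitarily similar to $c^{-2}\left[\begin{smallmatrix}0&\bar\delta\\ \delta&0\end{smallmatrix}\right]$, so $s_1$ is conical. By Lemma~\ref{lem:pert}(i), $0$ is a local maximum of the concave function $\Phi_1$. Thus $\mu_0=0$ and
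\[
\etaR(G,\lambda)>\etaH(G,\lambda)=1/c.
\]
Each of the two errors is the distance from the coefficient tuple to a fixed set, so both are continuous in the coefficients. The strict inequality therefore holds on an open set of real symmetric tuples. By Corollary~\ref{cor}, the simplicity hypothesis of Theorem~\ref{thm:PS} cannot hold anywhere on this set.

Now let $\tau=0$, as for a pencil at $\lambda=i$. Then $q(\mu)=2|\mu|^2/c^2$. As $h\to\infty$, the matrix $(S+\mu I)^{-1}$ tends to the inverse of $\left[\begin{smallmatrix}1&0\\ \mu&1\end{smallmatrix}\right]$ padded with zeros, uniformly for bounded $\mu$. So $s_2(A+\mu I)$ tends to the number $s\ge1$ with $s-s^{-1}=|\mu|$. On the circle $|\mu|=2^{1/4}-2^{-1/4}$ this gives $c^2\Phi_2\to4-2\sqrt2$ uniformly. Every path in \eqref{main} crosses this circle, so
\[
\liminf_{h\to\infty}\frac{\etaR(G,\lambda)}{\etaH(G,\lambda)}\ge\sqrt{4-2\sqrt2}=\sec\frac\pi8.
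\]
\end{example}

For the structures of Section~\ref{sec:even} there is no universal constant. Let $\eta^{\C}$ denote the backward error for complex tuples satisfying \eqref{struct}, which is the quantity studied in \cite{PS2}.

\begin{theorem}\label{thm:ratio2}
In the setting of Theorem~\ref{thm:even}, suppose that $a>0$. Then
\[
\eta(G,\lambda)\le\eta^{\C}(G,\lambda)\le\etaR(G,\lambda)\le\frac ca\,\eta(G,\lambda).
\]
For every such choice of the $g_j$ and of $\lambda$, there are real structured $2\times2$ coefficients with $\etaR=(c/a)\,\eta^{\C}>0$.
\end{theorem}

\begin{proof}
The first two inequalities follow from inclusions of the perturbation classes. For the third take $\Delta_j=a^{-2}(\re f_j)\theta I$, where $\theta$ is an eigenvalue of $A$ of least modulus.

For the last assertion let $C_j=a^{-2}(\re f_j)\diag(1,-1)$, so that $A=\diag(1,-1)$. Theorem~\ref{thm:even} gives
\[
(\etaR)^2=\max_{t\ge0}\Big(\frac{(1+bt)^2}{c^2}-t^2\Big)=\frac1{a^2}.
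\]
Let $x=(1,1)^T/\sqrt2$ and $y=Ax$, which are orthonormal. The complex tuple $\Delta_j=c^{-2}(\bar f_j\,yx^T+\varepsilon_j\bar f_{j'}\,xy^T)$ satisfies \eqref{struct} and $\sum_jf_j\Delta_jx=Ax$. Since $|f_j|=|f_{j'}|$, its cost is $1/c^2$. Hence $\eta^{\C}=\eta=1/c$.
\end{proof}

For a T-even pencil $c/a=\sqrt{1+|\lambda|^2}$, and for a T-odd pencil $c/a=\sqrt{1+|\lambda|^{-2}}$. For a T-palindromic pencil at $\lambda=e^{i\vartheta}$ we have $c/a=1/|\cos(\vartheta/2)|$. All three are unbounded.

\section{Conclusion}

We have determined the eigenvalue backward error under real structure-preserving perturbations for real symmetric RMPs at every point that is not a pole. We have done the same for real T-even and T-odd RMPs on the imaginary axis, and for real T-palindromic RMPs on the unit circle. The proofs use only the values $g_j(\lambda)$, so they also apply to non-rational scalar functions with the same symmetries. They do not cover the last three structures away from these curves, nor the real skew-symmetric structure. The best constant in Theorem~\ref{thm:ratio} lies between $\sec(\pi/8)$ and $\sqrt5/2$, and we have not determined it.

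\end{document}
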